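# A SHORT PROOF OF SLOW MIXING FOR BAYESIAN PHYLOGENETIC MARKOV CHAINS ON MIXTURES OF TREES

Claude

*Autonomous unpublished manuscript*

Mossel and Vigoda showed that the standard Markov chains for Bayesian inference of phylogeny can need time exponential in the number of characters when the data come from a mixture of two trees. We give a short, self-contained proof of their theorem. It rests on one consequence of the Markov property: a character that conflicts with a tree has probability $O(s^2)$, where $s$ is the probability of a nonconstant character. This bounds the likelihood of every competing tree without any analysis of its edge lengths. The proof covers all irreducible reversible mutation models.

**1. Introduction.** Programs for Bayesian inference of phylogeny sample trees by running a Markov chain, and their output reflects the posterior only once the chain has mixed. Mossel and Vigoda [5, 6] proved that this can take exponentially long, even with five species. Their data come from a mixture of two trees $T_1$ and $T_2$. Each of these has far more posterior mass than any third tree, yet the chain must visit a third tree to travel between them.

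The hard step is to bound the likelihood of a third tree over all choices of its edge lengths. The proof in [6] expands the expected log-likelihood in a small parameter $a$. It treats separately the trees with and without an edge longer than $4a\log(1/a)$, and then transfers each case from the expectation to the sample. Štefankovič and Vigoda [10, Lemma 2] give a more compact and more general expansion for rate matrices without zero entries. It too concerns the expectation and separates long edges from short ones.

We instead describe a competing tree by one number, the probability $s$ that it produces a nonconstant character. A character that singles out two leaves not forming a cherry must vary on both sides of some internal edge. The two sides are conditionally independent, so this character has probability $O(s^2)$, whatever the edge lengths (Lemma 6). The likelihood of the sample is then bounded by an elementary function of $s$. This removes the case analysis, the asymptotic expansions and the transfer from expectation to sample.

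The two trees, the cherry count that distinguishes them from the others, and the final bottleneck argument are taken from [6]. The link between likelihood and parsimony at low mutation rates goes back to Felsenstein [1]. The estimates closest to ours are those of Tuffley and Steel [11], as adapted by Roch [7] and by Roch and Steel [8, Claim 1]. As in [8, 11], we use a most parsimonious labeling for the lower bound and end the upper bound with a maximization in one variable. Their bounds are for symmetric models, and their variable is the largest mutation probability on an edge. To use it, they sum over the labelings of the internal vertices and compare the mutation probability of an edge with that of a path through it. Lemma 6 replaces both steps and needs no symmetry. It is a relative of the familiar independence of changes along disjoint paths in symmetric models (see, e.g., [4, Proposition 1]).

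The only outside result that the proof invokes is Hoeffding's inequality.

1.1. *Statement of the result for the binary model.* Our trees are unrooted, with leaves $1,\dots,5$ and internal vertices of degree three. Such a tree has five terminal edges and two internal edges, and the internal edges meet at its *center*. A *cherry* is a pair of leaves with a common neighbor. Every tree has two disjoint cherries and is determined by them. Let $T_1$ have cherries $12$ and $45$, and let $T_2$ have cherries $15$ and $24$.

In the Cavender–Farris–Neyman (CFN) model, a root receives a uniformly random bit. The bit is passed along the edges and is flipped independently on each edge $uv$ with probability $\mathbf p(uv)\in[0,1/2]$. The resulting labeling of the leaves is a *character*. Given data $\mathbf D=(D_1,\dots,D_N)$ and a prior probability density $\Psi$, the posterior density of $(T,\mathbf p)$ is proportional to
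$$\Psi(T,\mathbf p)\prod_{n=1}^N\Pr(D_n\mid T,\mathbf p).$$
Integrating over $\mathbf p$ gives the posterior on trees.

A *tree bisection and reconnection* (TBR) move deletes an edge, suppresses vertices of degree two, and joins the two pieces by a new edge to form a tree again. Nearest-neighbor interchange (NNI) and subtree pruning and regrafting (SPR) are special cases. Consider a Markov chain whose states are trees, or trees with edge parameters. We call it *local* if the posterior is stationary and each step changes the tree by at most one TBR move. The edge parameters may change arbitrarily. All the discrete and continuous chains of [6] are local.

The *mixing time* $T_{\rm mix}$ is the least $t$ such that, from every initial state, the law at time $t$ is within total variation distance $1/4$ of the posterior.

Write $T_k(a,a^2)$ for $T_k$ with flip probability $a$ on internal edges and $a^2$ on terminal edges.

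THEOREM 1 ([6, Theorem 1]). *For every sufficiently small $a>0$ there is a $c>0$ with the following property. Draw $N$ independent characters from the equal mixture of $T_1(a,a^2)$ and $T_2(a,a^2)$. With probability at least $1-e^{-cN}$, for every $\varepsilon>0$, every prior $\Psi\ge\varepsilon$ and every local chain,*
$$T_{\rm mix}\ge c\,\varepsilon\, e^{cN}.$$

1.2. *Reversible mutation models.* Now let $Q$ be a rate matrix on an alphabet of $q\ge2$ letters.

ASSUMPTION 1. The matrix $Q$ is irreducible and is reversible with respect to its stationary distribution $\pi$. The unit of length is chosen so that
$$\sum_{\alpha\ne\beta}\pi_\alpha Q_{\alpha\beta}=1. \tag{1}$$

In [6] the diagonal entries of $Q$ are also required to be equal. We do not need this.

A tree $T$ with edge lengths $\mathbf l$ generates a random labeling $(X_v)$ of its vertices. The root letter has law $\pi$, and an edge of length $t$ has transition matrix $e^{tQ}$. By reversibility the choice of root is immaterial. Each $X_v$ has law $\pi$, and the branches at $v$ are independent given $X_v$. Two vertices at distance $t$ are labeled like the ends of a stationary $Q$-chain run for time $t$. By (1), that chain makes $t$ jumps on average. Characters, posteriors and local chains are defined as before.

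1.3. *Statement of the theorem for general models.*

DEFINITION 2. A prior density $\Psi$ is *$(\varepsilon,a)$-regular* if $\Psi(T,\mathbf l)\ge\varepsilon$ whenever no edge is longer than $2a$. For $k=1,2$, let $S_k$ be the open set of edge lengths on $T_k$ with internal lengths in $(0.99a,1.01a)$ and terminal lengths in $(0,0.01a)$.

The following is [6, Theorem 7], with the open sets and the range of mixture weights made explicit.

THEOREM 3. *Let $Q$ satisfy Assumption 1. For every sufficiently small $a>0$ there is a $c>0$ with the following property. Let $\mathbf l_1\in S_1$, $\mathbf l_2\in S_2$ and $|\rho|<0.01$, and let $\mathcal D_k$ be the law of a character generated by $(T_k,\mathbf l_k)$. Draw $N$ independent characters from*
$$\mathcal D=(0.5-\rho)\mathcal D_1+(0.5+\rho)\mathcal D_2 .$$
*With probability at least $1-e^{-cN}$, for every $\varepsilon>0$, every $(\varepsilon,a)$-regular prior and every local chain,*
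$$T_{\rm mix}\ge c\,\varepsilon\, e^{cN}.$$

REMARK 4. Theorem 1 follows. The CFN model has $Q=\left(\begin{smallmatrix}-1&1\\1&-1\end{smallmatrix}\right)$, and an edge of length $t$ has flip probability $p=(1-e^{-2t})/2$. Thus $t=p+O(p^2)$, and the lengths of $T_k(a,a^2)$ lie in $S_k$ for small $a$. On $[0,2a]^7$ the Jacobian of $\mathbf l\mapsto\mathbf p$ is at least $e^{-28a}\ge1/2$, so a prior $\Psi\ge\varepsilon$ becomes $(\varepsilon/2,a)$-regular. Apply Theorem 3 and halve $c$.

**2. Proof of the theorem.** Put $\kappa=1/\min_\alpha\pi_\alpha$ and $r=\max_\alpha|Q_{\alpha\alpha}|\ge1$. We assume throughout that $ra\le0.003$. Root every tree at leaf 1, and let
$$R_{T,\mathbf l}(\sigma)=\frac{\Pr(\sigma\mid T,\mathbf l)}{\pi_{\sigma(1)}}\le1$$
be the probability of the character $\sigma$ given its root letter. The product $R_{T,\mathbf l}(\mathbf D)=\prod_nR_{T,\mathbf l}(D_n)$ differs from the likelihood by a factor depending only on the data. The posterior density is therefore proportional to $\Psi(T,\mathbf l)R_{T,\mathbf l}(\mathbf D)$. We omit the subscripts when they are clear.

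We write $\alpha$ also for the constant character with letter $\alpha$. Let $F_{ij}$ be the set of characters with one letter on leaves $i,j$ and a different letter on all three other leaves. These sets are disjoint for distinct pairs. The cherries of $T_1$ and $T_2$ form the four sides of a square,
$$C^*=\{12,\ 24,\ 45,\ 51\}.$$

OBSERVATION 5. (i) *If $T\ne T_1,T_2$, then at least three pairs in $C^*$ are not cherries of $T$.* (ii) *No TBR move leads from one of $T_1,T_2$ to the other.*

PROOF. A square has just two pairs of disjoint sides, and here they give $T_1$ and $T_2$. This proves (i).

In a TBR move, the new edge splits the leaves as the deleted edge did, and the tree induced on each side is unchanged. Since $T_1$ and $T_2$ share no cherry, a move between them would delete a terminal edge. They would then induce the same tree on some four leaves. These leaves include three consecutive corners $i,j,k$ of the square. The four-leaf tree would have both $ij$ and $jk$ as cherries, which is impossible. □

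The next lemma is the key step.

LEMMA 6. *Let $T$ and $\mathbf l$ be arbitrary, and let $s$ be the probability that $(T,\mathbf l)$ generates a nonconstant character. Every $\sigma\in F_{ij}$ satisfies $R(\sigma)\le\kappa s$. If $ij$ is not a cherry of $T$, then also*
$$R(\sigma)\le(\kappa s)^2 .$$

PROOF. The first bound holds because $\Pr(\sigma)\le s$.

If $ij$ is not a cherry, the path from $i$ to $j$ contains an internal edge $uv$. Each side of this edge contains one of $i,j$ and a leaf outside $\{i,j\}$, so $\sigma$ is nonconstant on both sides. Let $U$ and $V$ be the events that the generated character is nonconstant on the side of $u$ and on the side of $v$, respectively. Each has probability at most $s$, and they are independent given $X_u$. Since $\Pr(V\mid X_u=\alpha)\le\Pr(V)/\pi_\alpha\le\kappa s$,
$$\Pr(\sigma)\le\Pr(U\cap V)=\sum_\alpha\Pr(U,\,X_u=\alpha)\Pr(V\mid X_u=\alpha)\le\kappa s^2 .$$
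Now divide by $\pi_{\sigma(1)}$. □

For lower bounds, let $d(\alpha,\beta)<q$ be the least number of jumps in which the $Q$-chain can pass from $\alpha$ to $\beta$. By reversibility $d$ is symmetric. Let $\gamma$ be the smallest positive entry of $Q$, divided by $q$. Note that $\gamma a\le ra<1$. In the series $e^{tQ}=e^{-rt}\sum_{n\ge0}t^n(Q+rI)^n/n!$, every term has nonnegative entries. Keeping only the term $n=1$, or only the term $n=d(\alpha,\beta)$, for which $n!\le q^n$, gives
$$(e^{tQ})_{\alpha\beta}\ge e^{-rt}\,tQ_{\alpha\beta},\qquad (e^{tQ})_{\alpha\beta}\ge e^{-rt}(\gamma t)^{d(\alpha,\beta)}. \tag{2}$$
Let $h_k(\sigma)$ be the weighted parsimony score [9] of $\sigma$ on $T_k$. This is the minimum of $\sum_{uv\in E(T_k)}d(x_u,x_v)$ over all labelings $x$ of the vertices of $T_k$ that extend $\sigma$.

DEFINITION 7. The data $\mathbf D$ are *typical* if:

- (a) each constant character $\alpha$ occurs at least $\pi_\alpha N/2$ times;
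- (b) for each $ij\in C^*$, at least $0.48aN$ of the characters lie in $F_{ij}$;
- (c) $\sum_n h_k(D_n)\le3.2aN$ for $k=1,2$.

LEMMA 8. *There is a $\delta>0$, depending only on $Q$ and $a$, such that the data in Theorem 3 are typical with probability at least $1-(q+6)e^{-2\delta N}$.*

PROOF. Hoeffding's inequality [2] says that an average of $N$ independent variables in $[0,M]$ deviates from its mean by at least $\theta$, in a given direction, with probability at most $e^{-2\theta^2N/M^2}$. Definition 7 concerns $q+6$ such averages, with $M=7q$. So it suffices to check that each condition holds in expectation, with a margin depending only on $Q$ and $a$.

(a) Each generating tree has total length below $2.07a$, so the product of the factors $e^{-rt}$ over its edges is at least $0.99$. Labeling every vertex $\alpha$ and using (2) gives $\mathcal D(\alpha)\ge0.99\pi_\alpha$.

(b) The generating tree with cherry $ij$ has mixture weight at least $0.49$. The edge cutting off this cherry has length at least $0.99a$. Label all vertices on the root's side of that edge $\alpha$, and all others $\beta\ne\alpha$. By (2) and (1),
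$$\mathcal D(F_{ij})\ge0.49\cdot0.99\cdot0.99a\sum_{\alpha\ne\beta}\pi_\alpha Q_{\alpha\beta}>0.4802a .$$

(c) Let $X$ be the labeling of a generating tree. The mean of $d(X_u,X_v)$ is at most the mean number of jumps between $u$ and $v$, which is their distance. If the generating tree is $T_k$, then $X$ itself extends the character, so $h_k$ has mean at most $2.07a$.

If it is the other tree, with center $o$, give all three internal vertices of $T_k$ the letter $X_o$. This shows that $h_k\le\sum_{i=1}^5d(X_o,X_i)$. The five paths from $o$ to the leaves use each internal edge twice and each terminal edge once, so the mean is at most $4.09a$. Under $\mathcal D$, the mean of $h_k$ is therefore at most $0.51(2.07+4.09)a<3.15a$. □

LEMMA 9. *Let $\mathbf D$ be typical. If $T\in\{T_1,T_2\}$ and $\mathbf l\in[a,2a]^7$, then*
$$R_{T,\mathbf l}(\mathbf D)\ge\big[e^{-14r}(\gamma a)^{3.2}\big]^{aN}. \tag{3}$$
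*If $T\ne T_1,T_2$, then for every $\mathbf l$,*
$$R_{T,\mathbf l}(\mathbf D)\le\big[(7\kappa a)^{3.36}\big]^{aN}. \tag{4}$$

PROOF. For $T=T_k$, apply (2) to the seven edges of a labeling that attains $h_k(\sigma)$. This gives $R(\sigma)\ge e^{-14ra}(\gamma a)^{h_k(\sigma)}$. Multiplying over the data and using (c) proves (3).

For (4), put $m=0.48a$ and let $s$ be as in Lemma 6. Every factor of $R(\mathbf D)$ is at most 1, so (a) and (b) give
$$R(\mathbf D)^{1/N}\le\prod_\alpha R(\alpha)^{\pi_\alpha/2}\ \prod_{ij\in C^*}\Big(\max_{\sigma\in F_{ij}}R(\sigma)\Big)^{m}.$$
The first product is at most $e^{-s/2}$, because $x\le e^{x-1}$ and $\sum_\alpha\pi_\alpha R(\alpha)=1-s$. In the second product, Observation 5(i) lets us use the quadratic bound of Lemma 6 for three pairs. We use the linear bound for the fourth. Hence
$$R(\mathbf D)^{1/N}\le e^{-s/2}(\kappa s)^{7m}\le(14\kappa m)^{7m}\le(7\kappa a)^{3.36a},$$
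where the middle step is $xe^{-x}\le1$ at $x=s/(14m)$. □

PROOF OF THEOREM 3. Since $3.36>3.2$, for all sufficiently small $a$ the bracket in (3) is at least $e$ times the bracket in (4). Fix such an $a$.

Let $\mu$ be the posterior. Choose $k\in\{1,2\}$ so that the set $A$ of states with tree $T_k$ has $\mu(A)\le1/2$. Let $B$ be the set of states whose tree is neither $T_1$ nor $T_2$. The prior has total mass 1 and gives mass at least $\varepsilon a^7$ to $\{T_k\}\times[a,2a]^7$. For typical data, integrating (3) and (4) against it gives
$$\mu(A)/\mu(B)\ge\varepsilon a^7e^{aN}.$$

The rest is the standard bottleneck argument (cf. [3, Section 7.2]). Start the chain $(Y_t)$ from $\mu$ conditioned on $A$. The law of $Y_0$ is at most $\mu/\mu(A)$, and by stationarity so is the law of every $Y_t$. By Observation 5(ii), the first step out of $A$ lands in $B$. Thus
$$\Pr(Y_t\notin A)\le\sum_{n=1}^t\Pr(Y_n\in B)\le t\,\mu(B)/\mu(A).$$
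If $t=T_{\rm mix}$ is finite, the left side is at least $1-\mu(A)-1/4\ge1/4$. So for typical data,
$$T_{\rm mix}\ge\tfrac14\,\varepsilon a^7e^{aN}. \tag{5}$$

Finally, let $c=\min\{\delta,\ a^7/(q+6)\}$. If $e^{\delta N}\ge q+6$, then by Lemma 8 the data are typical with probability at least $1-e^{-cN}$, and (5) gives the theorem. Otherwise $c\varepsilon e^{cN}\le\varepsilon a^7\le1$. The theorem then holds for all data, because $T_{\rm mix}\ge1$: a point mass in $A$ is at distance at least $1/2$ from $\mu$. □

**3. Further directions.** Lemma 6 uses only the Markov property and the fact that every vertex has law $\pi$. Its proof is unchanged for any number $n\ge4$ of leaves, and for edges carrying arbitrary transition matrices that preserve $\pi$. It may therefore help with the question in [6] about mixtures of larger trees. Our argument still needs short edges in the *generating* trees, and it does not address the question in [6] about Metropolis-coupled chains.
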